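# Sharp Sparsity Limits for Inference on Complier Treatment Effects, With and Without Sparse Information Matrices

Claude

*Autonomous unpublished manuscript*

**Summary.** Qiu, Tao and Zhou (2021) give confidence intervals for a high-dimensional generalized linear model on compliers. They assume an $s_1$-sparse logistic model for the instrument, $s_2$-sparse outcome coefficients, and sparsity of three matrices: two inverse information matrices and an influence matrix linking the two stages. We determine what the matrix assumptions are worth. Suppose that each row of these matrices has at most $k\ge5$ nonzero entries. The minimax error for a treatment-covariate interaction is then of order $n^{-1/2}+(s_1+s_*)\log(p)/n$, where $s_*=s_2$ for logistic outcomes and $s_*=\min(s_2,k)$ for Gaussian linear and Poisson outcomes. This holds for well-conditioned sub-Gaussian covariates, sub-exponential residuals and coefficients of bounded Euclidean norm, when $p\ge n$, $s_1,s_2\ge3$ and $s_1+s_2\le\min(p^{1/2-a},n^{1-a}/\log p)$ for a fixed $a>0$. The lower bounds for the instrument model and for logistic outcomes hold even when the matrices have at most five nonzero entries per row, in known positions. Conversely, root-$n$ inference needs no matrix sparsity when $(s_1+s_2)\log p=o(\sqrt n)$.

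*Keywords:* causal inference; debiasing; Fisher information; instrumental variable; minimax lower bound.

## 1. Introduction

**1.1 Overview.** With a binary instrument, the outcome regression on the unobserved subgroup of compliers is identified by the signed weights of Abadie (2003). Qiu, Tao and Zhou (2021), hereafter QTZ, carry this approach to high dimensions. They fit the instrument propensity score, fit a weighted regression, and correct the regularization bias of both fits.

Their correction uses the inverse information matrices $\Xi$ and $B$ of the two stages, and a matrix $N$ through which first-stage errors enter the second stage. All three are assumed sparse. Up to logarithms, their intervals require every sparsity index to be below $n^{1/13}$, and the underlying expansion requires $n^{1/7}$.

There is reason to expect that much more is possible. In Gaussian linear regression, a sparse precision matrix raises the admissible sparsity from about $\sqrt n$ to nearly $n$ (Javanmard and Montanari, 2018). Moreover, sparsity of $B$ and $N$ means that errors in almost all propensity coefficients have no first-order effect on a given outcome coefficient.

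We show that this expectation fails for each stage whose response is binary, and holds for linear and Poisson outcomes. Table 1 summarizes the result.

*Table 1. Sparsity compatible with root-$n$ inference on an interaction coefficient, up to logarithms, for $p=n^3$. The last three rows are under Assumptions 1–4. Every entry $n^{1/2}$ is sharp, and $a>0$ is arbitrarily small.*

| Setting | $s_1$ | $s_2$ |
|---|---|---|
| Sufficient condition of QTZ | $n^{1/13}$ | $n^{1/13}$ |
| No matrix sparsity | $n^{1/2}$ | $n^{1/2}$ |
| Fixed $k\ge5$, logistic outcome | $n^{1/2}$ | $n^{1/2}$ |
| Fixed $k\ge5$, linear or Poisson outcome | $n^{1/2}$ | $n^{1-a}$ |

Under the conditions of Section 2, the contributions are the following.

(i) No estimator has error of smaller order than $s_1\log(p)/n$, or $(s_1+s_2)\log(p)/n$ for logistic outcomes, even if the three matrices have a known block pattern with blocks of size at most five.

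(ii) A polynomial-time estimator has error $n^{-1/2}+(s_1+s_2)\log(p)/n$ without any sparsity of the matrices. QTZ, after their Assumption 8, regard such sparsity as required for inference on individual coefficients.

(iii) For linear and Poisson outcomes, $s_2$ can be replaced by $\min(s_2,k)$, and this is optimal.

**1.2 Related literature.** Cai and Guo (2017) obtained the rate $n^{-1/2}+s\log(p)/n$ in linear regression. Their least favourable laws have a precision row as dense as the coefficient vector. Javanmard and Montanari (2018) and Bradic, Fan and Zhu (2022) showed that the barrier disappears for Gaussian designs when that row is very sparse. Contribution (iii) extends their finding to latent compliers, estimated weights and count outcomes. Xie and Huang (2026) treat general loadings in the linear model.

For generalized linear models, van de Geer et al. (2014) assume both a sparse inverse information matrix and sparsity below $\sqrt n$. Cai, Guo and Ma (2023) prove optimality results for binary outcomes over classes that do not impose the first assumption.

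For average effects, Wang and Shah (2024) and Liu, Wang and Wang (2023) allow arbitrary outcome regressions when the propensity sparsity is $o(\sqrt n/\log p)$. The lower bounds of Bradic, Chernozhukov, Newey and Zhu (2019) make both nuisance vectors dense. A correct and very sparse outcome model permits a much denser propensity score (Bradic, Wager and Zhu, 2019). Sparsity of $N$ is an intermediate assumption, akin to sparsity of a misspecified working model in Tan (2020) and Sun and Tan (2022).

We know of no earlier lower bound of order $s\log(p)/n$ for a logistic stage whose inverse information and influence matrices have boundedly many nonzero entries per row.

**1.3 Organization.** Section 2 defines the model. Sections 3 and 4 construct the estimators. Section 5 states the results, and Section 6 discusses their scope. The proofs are in the Supplementary Material.

## 2. Model and Background

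We observe $n$ independent copies of $O=(Y,D,Z,X)$, where the treatment $D$ and instrument $Z$ are binary and $X\in\mathbb R^p$. In potential outcome notation, $D=D(Z)$ and $Y=Y(D)$. Let $\mathcal C=\{D(1)>D(0)\}$ be the complier event. Put $W=(D,X^{\rm T},DX^{\rm T})^{\rm T}$ and $\theta=(\alpha,\beta^{\rm T},\delta^{\rm T})^{\rm T}$.

Let $F_\eta$ be $N(\eta,1)$, Bernoulli$\{\Lambda(\eta)\}$ or Poisson$(e^\eta)$, where $\Lambda(\eta)=e^\eta/(1+e^\eta)$. These are the three examples of QTZ. In each case $dF_\eta/dF_0=\exp\{y\eta-b(\eta)+b(0)\}$, with mean $\dot b(\eta)$ and variance $\ddot b(\eta)$.

### 2.1. Assumptions and Identification

Fix $a\in(0,1/2)$ and a sufficiently large constant $C_0$.

**Assumption 1.** Given $X$, the instrument is independent of $\{Y(0),Y(1),D(0),D(1)\}$. Also, $D(1)\ge D(0)$ and $\mathbb P(\mathcal C|X)>0$.

**Assumption 2.** $\mathbb P(Z=1|X)=\Lambda(X^{\rm T}\gamma_0)$, and the law of $Y$ given $(X,D,\mathcal C)$ is $F_{W^{\rm T}\theta_0}$.

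**Assumption 3.** Let $r=Y-\dot b(W^{\rm T}\theta_0)$. We have $|\gamma_0|_2,|\theta_0|_2\le C_0$ and
$$\sup_{|x|_2=1}\mathbb E e^{(x^{\rm T}X)^2/C_0}\le2,\qquad \mathbb Ee^{|r|/C_0}\le2,\qquad \lambda_{\min}\{\mathbb E(1_{\mathcal C}WW^{\rm T})\}\ge1/C_0 .$$

Define
$$\kappa(\gamma)=1-D(1-Z)(1+e^{X^{\rm T}\gamma})-(1-D)Z(1+e^{-X^{\rm T}\gamma}).$$
Theorem 3.1 of Abadie (2003) states that, for integrable $g$,
$$\mathbb E\{\kappa(\gamma_0)g(Y,D,X)\}=\mathbb E\{1_{\mathcal C}\,g(Y,D,X)\}.\tag{2.1}$$
The matrices of QTZ are $\Xi=\mathcal I^{-1}$, $B=M^{-1}$ and $N$, where
$$\mathcal I=\mathbb E\{\dot\Lambda(X^{\rm T}\gamma_0)XX^{\rm T}\},\quad M=\mathbb E\{1_{\mathcal C}\ddot b(W^{\rm T}\theta_0)WW^{\rm T}\},\quad N=-\mathbb E\{rW\nabla\kappa(\gamma_0)^{\rm T}\}.$$

**Assumption 4.** $|\gamma_0|_0\le s_1$, $|\theta_0|_0\le s_2$, and each row of $\Xi$, $B$ and $N$ has at most $k$ nonzero entries.

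Let $\mathcal P(s_1,s_2,k)$ be the class of laws satisfying Assumptions 1–4. Taking $k=\infty$ removes the restriction on the matrices. Throughout, $n\to\infty$ and
$$s_1,s_2\ge3,\quad k\ge5,\quad p\ge n,\quad s_1+s_2\le\min(p^{1/2-a},\,n^{1-a}/\log p).\tag{2.2}$$

The main lower bound concerns a much smaller class. Partition the regressors into the group $\{D,X_1,X_2,DX_1,DX_2\}$ and the pairs $\{X_j,DX_j\}$, $j\ge3$. Call a matrix *decoupled* if an entry vanishes whenever its two indices belong to different groups. Let $\mathcal P_*(s_1,s_2)$ consist of the laws in $\mathcal P(s_1,s_2,5)$ for which $\mathcal I$, $M$ and $N$ are decoupled and, almost surely,
$$|X^{\rm T}\gamma_0|\le3,\qquad|W^{\rm T}\theta_0|\le3,\qquad\mathbb P(\mathcal C|X)\ge1/2 .$$
For these laws $\Xi$ and $B$ are also decoupled. The matrix conditions in Assumptions 5, 7 and 8 of QTZ therefore hold with all sparsity indices bounded by constants.

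### 2.2. Connection to Existing Methods

Compared with QTZ, Assumption 3 adds a bound on $|\theta_0|_2$ and makes a lower bound on the complier share explicit. QTZ also bound the variance function on a neighbourhood of $\theta_0$. We do not need that condition; on $\mathcal P_*$ it holds at $\theta_0$, and everywhere in the linear model.

In ordinary regression, Javanmard and Montanari (2014) avoid a sparse inverse by choosing the debiasing direction from the sample Gram matrix and conditioning on the design. That argument is unavailable here. The weighted Gram matrix depends on $(D,Z,X)$, and the weighted residual is not centred given these variables. Gautier and Rose (2011) discuss the same difficulty in linear instrumental variable models. We need a direction that approximately inverts the *population* matrix, although the exact inverse direction may be dense. Section 4 constructs one.

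## 3. Estimation Method

Let $\lambda=\{\log(p)/n\}^{1/2}$. The letters $c$ and $C$ denote positive constants that depend only on $a$ and $C_0$ and may change between occurrences. Split the data into six folds of size $n_0=\lfloor n/6\rfloor$. Each step below uses a new fold.

The initial estimators use iterative hard thresholding with robust gradients (Jain, Tewari and Kar, 2014; Liu, Li and Caramanis, 2019). The inputs are an estimating function $g(O;x)$, a sparsity $s$, a radius $R_0$ and constants $0<c_1<C_1$. Starting from $x^0=0$, set
$$x^t=\Pi\,\mathcal H\{x^{t-1}-\hat g_t(x^{t-1})/C_1\},\qquad t=1,\dots,t_*,\qquad t_*=\lceil(C_1/c_1)^2\log n\rceil.\tag{3.1}$$
Here $\mathcal H$ retains the $s'=s+\lceil sC_1^2/c_1^2\rceil$ entries of largest modulus, and $\Pi$ projects onto the Euclidean ball of radius $R_0$. The vector $\hat g_t(x)$ is the coordinatewise median of $\lceil40\log p\rceil$ group means of $g(O;x)$. It is computed from a fresh batch of $\lfloor n_0/\{2(t_*+1-t)^2\}\rfloor$ observations.

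Take $c_1,C_1$ from (S.9), and $R_0=C_0$ in the next two steps.

*Step 1.* Obtain $\tilde\gamma$ from (3.1) with $s=s_1$ and $g=\{\Lambda(X^{\rm T}x)-Z\}X$.

*Step 2.* Obtain $\tilde\theta$ from (3.1) with $s=s_2$ and $g=\kappa(\tilde\gamma)\{\dot b(W^{\rm T}x)-Y\}W$.

## 4. Inference Method

Let $(A_t,z_t)$, $t\le n_0$, be independent copies of a random square matrix and a random vector, with means $A$ and $z$. The following recursion approximately solves $Ax=z$. Start from weight vectors $\Gamma_0^\pm=(1,\dots,1)^{\rm T}$, and set
$$q_t=\Gamma^+_{t-1}-\Gamma^-_{t-1},\qquad x_t=-R_0\,q_t/|q_t|_2,\qquad e_t=A_tx_t-z_t,$$
$$\Gamma^\pm_{t,j}=\Gamma^\pm_{t-1,j}\,(1\pm\lambda e_{t,j}+\lambda^2e_{t,j}^2/2),\tag{4.1}$$
with $x_t=0$ if $q_t=0$. The output is $\bar x=n_0^{-1}\sum_tx_t$.

This is an approachability strategy in the sense of Blackwell (1956), with the quadratic factors of Catoni (2012). Its guarantee is a form of multiaccuracy (Kim, Ghorbani and Zou, 2019). It requires positive definiteness of $A$ but not of the $A_t$, so negative weights do no harm.

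The target is $w^{\rm T}\theta_0$ for a unit vector $w$. The radii in the remaining steps are sufficiently large constants, chosen successively. Step 3 defines a preliminary value $t_0$ and a score $\psi$, and has two versions.

*Step 3A (all three models).* Obtain $\bar u$ from (4.1) with matrix $\kappa(\tilde\gamma)\ddot b(W^{\rm T}\tilde\theta)WW^{\rm T}$ and vector $w$. Set
$$t_0=w^{\rm T}\tilde\theta,\qquad\psi=\bar u^{\rm T}W\{Y-\dot b(W^{\rm T}\tilde\theta)\}.$$

*Step 3B (linear and Poisson models).* In the linear model, let $\Omega=1$ and $Y^*=Y-W^{\rm T}\tilde\theta$. In the Poisson model, let $\Omega=Y$, $\tilde\mu=\exp(W^{\rm T}\tilde\theta)$, $J=\lceil1/a\rceil$ and
$$Y^*=\tilde\mu\Big\{K_1+\sum_{j=2}^J\frac{(-1)^jK_j}{j(j-1)}\Big\},\qquad K_j=\sum_{i=0}^j\binom ji(-1)^{j-i}\frac{Y(Y-1)\cdots(Y-i+1)}{\tilde\mu^i}.$$
This use of factorial moments is standard in functional estimation; see Wu and Yang (2016).

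Obtain $\tilde u$ from (3.1) with $s=k$ and $g=\kappa(\tilde\gamma)\Omega WW^{\rm T}x-w$. On another fold, obtain $\bar h$ from (4.1) with matrix $\kappa(\tilde\gamma)\Omega WW^{\rm T}$ and vector $\kappa(\tilde\gamma)Y^*W$. Set
$$t_0=w^{\rm T}(\tilde\theta+\bar h),\qquad\psi=\tilde u^{\rm T}W(Y^*-\Omega W^{\rm T}\bar h).$$

*Step 4.* Obtain $\bar v$ from (4.1) with matrix $\dot\Lambda(X^{\rm T}\tilde\gamma)XX^{\rm T}$ and vector $\psi\nabla\kappa(\tilde\gamma)$. Define
$$\Psi(O;\gamma)=\kappa(\gamma)\psi+\bar v^{\rm T}X\{Z-\Lambda(X^{\rm T}\gamma)\}.$$

*Step 5.* On the last fold, let $\hat t$ be $t_0$ plus the sample mean of $\Psi(O;\tilde\gamma)$. Let $\hat V$ be the corresponding sample variance.

Both versions run in time polynomial in $n$ and $p$.

## 5. Asymptotic Results

All statements assume (2.2) and that $n$ is sufficiently large. We begin with the lower bound for the interaction coefficient $\delta_{0,1}$.

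**Theorem 1.** *Let $\bar s=s_1$ in the linear and Poisson models, and $\bar s=s_1+s_2$ in the logistic model. Then*
$$\inf_{\hat\delta}\ \sup_{\mathcal P_*(s_1,s_2)}\mathbb E|\hat\delta-\delta_{0,1}|\ \ge\ c\Big(\frac1{\sqrt n}+\frac{\bar s\log p}n\Big).$$
*The same bound holds for the maximal expected length of any interval with coverage at least $0.95$ throughout $\mathcal P_*(s_1,s_2)$.*

The usual lower bound hides a first-order bias in a dense correlation vector, which decoupling rules out. We use curvature instead. The covariates contain two large blocks, and the logistic index has a small component of norm $\varepsilon$ in one of them. The data do not reveal which. The two blocks have opposite patterns of heteroscedasticity, so the second-order bias is of order $\varepsilon^2$ with a sign that depends on the block. We then adjust the law so that the complier model and all the required zeros hold exactly.

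The next two lemmas describe the recursions in dimension at most $3p$.

**Lemma 1.** *Let $|x_0|_0\le s$ and $|x_0|_2\le R_0$. Suppose that, whenever $|x|_2\le R_0$, we have $\max_j\mathbb Eg_j(O;x)^2\le C$ and*
$$\mathbb Eg(O;x)=A(x)(x-x_0)+e(x),$$
*where $A(x)$ is symmetric with eigenvalues in $[c_1,C_1]$ and $|e(x)|_2\le\Delta$. Then, with probability at least $1-1/p$, the output of (3.1) satisfies $|x^{t_*}-x_0|_2\le C(\Delta+\sqrt s\,\lambda)$.*

**Lemma 2.** *Suppose that $x^{\rm T}Ax\ge c_2|x|_2^2$ for all $x$, that $|z|_2\le c_2R_0$, and that $\max_j\mathbb E(A_tx-z_t)_j^2\le C$ whenever $|x|_2\le R_0$. Then, with probability at least $1-2/p$, the output of (4.1) satisfies $|A\bar x-z|_\infty\le C\lambda$.*

**Theorem 2.** *Let $\hat t$ be computed in either of the following settings.*

*(A) Step 3A is used, in any of the three models, with any $k\le\infty$ and any unit vector $w$. Put $\bar s=s_1+s_2$.*

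*(B) Step 3B is used, in the linear or Poisson model, with $k\le s_2$ and $w$ a coordinate vector. Put $\bar s=s_1+k$.*

*Then*
$$\sup_{\mathcal P(s_1,s_2,k)}\mathbb E|\hat t-w^{\rm T}\theta_0|\le C\Big(\frac1{\sqrt n}+\frac{\bar s\log p}n\Big).$$
*If also $\bar s\log p=o(\sqrt n)$ and $|w|_1\lambda\to0$, then $(n_0/\hat V)^{1/2}(\hat t-w^{\rm T}\theta_0)\to N(0,1)$ in distribution, uniformly over $\mathcal P(s_1,s_2,k)$.*

Under the last two conditions, $\hat t\pm1.96(\hat V/n_0)^{1/2}$ is a uniformly valid asymptotic 95% interval of length $O_p(n^{-1/2})$. One further lower bound completes the characterization.

**Theorem 3.** *Let $s_*=s_2$ in the logistic model, and $s_*=\min(s_2,k)$ in the linear and Poisson models. Then*
$$\inf_{\hat\delta}\ \sup_{\mathcal P(s_1,s_2,k)}\mathbb E|\hat\delta-\delta_{0,1}|\ \asymp\ \frac1{\sqrt n}+\frac{(s_1+s_*)\log p}n .$$
*In particular, the root-$n$ rate is attainable if and only if $(s_1+s_*)\log p=O(\sqrt n)$.*

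## 6. Discussion

The three matrix assumptions play different roles. Sparsity of $\Xi$ and $N$ is used in neither upper bound, so it does not affect the minimax rate. Sparsity of $B$ helps for linear and Poisson outcomes and not for logistic outcomes.

The term $s_2\log(p)/n$ in Theorem 1 is proved in a randomized trial with full compliance. It therefore also shows that the benefit of a sparse precision matrix found by Javanmard and Montanari (2018) has no analogue for sparse inverse information in ordinary logistic regression with sub-Gaussian designs. Theorem 1 does not rely on the absence of intercepts: the constructed matrices remain decoupled when a constant regressor joins the first group.

The results concern rates. The estimators use sample splitting and take the constants and sparsity bounds of the class as inputs, and no efficiency is claimed for them. The least favourable covariates are perturbed Gaussian scale mixtures, so faster rates for exactly Gaussian covariates are not ruled out.

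# Supplementary Material

## S.1 Proof of Theorem 1

We use Le Cam's method with two priors. Suppose that $\delta_{0,1}=\tau$ under one prior and $\delta_{0,1}=-\tau$ under the other, and that the two mixture laws of the sample are within total variation distance $1/2$. Then every estimator has maximal risk at least $\tau/2$. An interval with coverage $0.95$ contains both $\pm\tau$ with mixture probability at least $0.4$, so its maximal expected length is at least $0.8\tau$. It suffices to treat each term of the bound separately.

For the term $n^{-1/2}$, let everyone comply and let $Z$ be an independent fair coin. Let $X_1$ be a fair sign and the other covariates independent standard normals. Set $\delta_{0,1}=\pm cn^{-1/2}$ and all other coefficients to zero. These two laws belong to $\mathcal P_*$, and their $n$-fold Kullback–Leibler divergence is $O(c^2)$. A small $c$ gives the claim.

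### Two auxiliary lemmas

Let $m=\lfloor(p-2)/2\rfloor$ and $1\le s\le p^{1/2-a}$. Take $s$ disjoint sets of $\lfloor m/s\rfloor$ coordinates. Draw a unit vector $u\in\mathbb R^m$ by placing $s^{-1/2}$ on one uniformly chosen coordinate in each set. The first lemma is a version of the standard second-moment argument for sparse mixtures.

**Lemma S1.** *Let $(V,U)$ have density $1+h$ with respect to $P_0\otimes N(0,1)$, where $P_0$ is a probability law and $\int h^2\le C_2\varepsilon^2$. Suppose that the marginal density $q$ of $V$ with respect to $P_0$ is at least $1/C_2$. Let $P_u$ be the law of $\{V,\ Uu+(I-uu^{\rm T})\zeta\}$, with $\zeta\sim N(0,I_m)$ independent. If $\varepsilon^2=as\log(p)/(C_2^2n)$, then*
$${\rm TV}\big[\mathbb E_uP_u^{\otimes n},\ \{{\rm law}(V)\otimes N(0,I_m)\}^{\otimes n}\big]\to0 .$$

*Proof.* With respect to ${\rm law}(V)\otimes N(0,I_m)$, the density of $P_u$ at $(v,\xi)$ is $1+h_1(v,u^{\rm T}\xi)$, where $h_1=(1+h-q)/q$. Under this reference law, $h_1$ has mean zero given $V$ and second moment at most $C_2^2\varepsilon^2$.

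For two draws $u,u'$, expansion in Hermite polynomials gives
$$\mathbb E\{h_1(V,u^{\rm T}\xi)h_1(V,u'^{\rm T}\xi)\}=\sum_{j\ge1}a_j(u^{\rm T}u')^j,\qquad a_j\ge0,\quad\sum_ja_j\le C_2^2\varepsilon^2 .$$
The variable $s\,u^{\rm T}u'$ is binomial with parameters $s$ and $1/\lfloor m/s\rfloor$. Hence one plus the chi-squared divergence is at most
$$\mathbb E\exp(nC_2^2\varepsilon^2u^{\rm T}u')\le\exp(sp^a/\lfloor m/s\rfloor)\le\exp(Cp^{-a})\to1.\qquad\square$$

In every application, $C_2$ is an absolute constant and $\varepsilon$ is as in Lemma S1. Thus $\varepsilon^2\asymp s\log(p)/n\to0$.

Define a base law $\mu$ of $(G,L,T)$ as follows. The variable $G$ is uniform on $\mathcal G=\{1/6,2/6,\dots,1\}$, and $L$ is an independent fair sign. Given these,
$$T\sim N\{0,\nu(G,L)\},\qquad\nu(G,L)=1+\ell(G)L,$$
for a fixed function $\ell$ with $|\ell|\le1/2$. Write $Q=T^2-\nu(G,L)$ and $1_g=1\{G=g\}$, and let $\mu(\cdot)$ denote expectation under $\mu$. The second lemma turns approximate moment identities into exact ones.

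**Lemma S2.** *Let $\Phi_0$ be a fixed vector of linearly independent functions, each a polynomial in $T$ with coefficients depending on $(G,L)$. Let $f_0$ be a fixed function of $(G,L)$. Suppose that $|\Phi_\varepsilon-\Phi_0|_2\le C\varepsilon e^{2|T|}$ and $y_\varepsilon=\mu(f_0\Phi_0)+O(\varepsilon)$. For small $\varepsilon$ there is a function*
$$f=f_0\,1\{|T|\le1/\varepsilon\}+O(\varepsilon)\,1\{|T|\le1\}$$
*such that $\mu(f\Phi_\varepsilon)=y_\varepsilon$.*

*Proof.* Take the second term of $f$ to be $1\{|T|\le1\}\Phi_0^{\rm T}x$. The requirement is a linear system in $x$ with right side $O(\varepsilon)$. Its matrix converges to $\mu(1\{|T|\le1\}\Phi_0\Phi_0^{\rm T})$. This limit is positive definite, because a nonzero polynomial cannot vanish on an interval. So there is a solution $x=O(\varepsilon)$. $\square$

### Common part of the two constructions

Let $\eta=G+\varepsilon T+c_*\varepsilon^2L$ for a constant $c_*\ge0$. Put $\vartheta=1/2-\Lambda(G)$. Taylor's theorem gives
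$$\chi:=\frac{\Lambda(\eta)-\Lambda(G)}{\varepsilon\dot\Lambda(G)}=T+\varepsilon(c_*L+\vartheta T^2)+O\{\varepsilon^2(1+|T|^3)\}.\tag{S.1}$$
We will draw $(G,L,T)$ from a density $f$ with respect to $\mu$, obtained from Lemma S2 with $f_0=1$. The constraints always include
$$\mu(f)=1,\qquad\mu(fL1_g)=\mu(fL\chi1_g)=0\quad(g\in\mathcal G).\tag{S.2}$$
These imply $\mu\{fL\Lambda(\eta)1_g\}=0$.

To apply Lemma S2, we use the linear independence of
$$1,\quad L1_g,\quad LT1_g,\quad\omega(G)T,\quad\omega(G)GT,\quad\omega(G)Q\qquad(g\in\mathcal G,\ \omega\in\{1,\Lambda,\dot\Lambda\}).\tag{S.3}$$
To verify it, multiply the six functions $\omega(g)$ and $g\omega(g)$ by $(1+e^g)^2$. They become a basis of the functions $\sum_{j=0}^2(a_j+a_j'g)e^{jg}$. By Rolle's theorem, a nonzero function of this form has at most five real zeros. The six functions are therefore independent on $\mathcal G$. Independence of (S.3) follows by comparing the coefficients of $T^2$, $T$ and $1$ in turn, separating the parts that are even and odd in $L$.

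Index the two priors by $\sigma=\pm1$, and draw $u$ as above. The covariates are $X=(S,G,X_+^{\rm T},X_-^{\rm T})^{\rm T}$, where $S$ is a sign specified below and
$$X_\sigma=Tu+\nu(G,L)^{1/2}(I-uu^{\rm T})\zeta,\qquad X_{-\sigma}=\nu(G,-L)^{1/2}\zeta' .$$
Here $\zeta$ and $\zeta'$ are independent $N(0,I_m)$ vectors. If $p$ is odd, append an independent standard normal coordinate. We record three facts.

*(a) Decoupling.* Let $\rho$ be a weight depending on $(S,G,L,T)$. Then
$$\mathbb E\{\rho X_\sigma(1,S,G)\}=u\,\mathbb E\{\rho T(1,S,G)\},\qquad\mathbb E(\rho X_\sigma X_\sigma^{\rm T})=\mathbb E(\rho\nu)I+\mathbb E(\rho Q)uu^{\rm T}.$$
The block $X_{-\sigma}$ contributes only diagonal entries. Thus the $\rho$-weighted second moment matrix of $(1,X)$ is diagonal outside the block for $(1,S,G)$, provided that
$$\mathbb E(\rho T)=\mathbb E(\rho ST)=\mathbb E(\rho GT)=\mathbb E(\rho Q)=0.\tag{S.4}$$

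*(b) Regularity.* For small $\varepsilon$, we have $|\eta|\le3$ on the support of $f$. Since $0\le f\le2$, the vector $X$ is uniformly sub-Gaussian. Since $f\ge1/2$ on $|T|\le1$, the second moment matrix of $(1,X)$ has eigenvalues bounded below. Both constructions have $\mathbb P(\mathcal C,D=j|X)\ge c$ for $j=0,1$. Hence
$$\mathbb E\{1_{\mathcal C}(W^{\rm T}\theta)^2\}\ge c\,(|\beta|_2^2+\alpha^2+|\beta+\delta|_2^2),$$
which gives the eigenvalue condition in Assumption 3.

*(c) Scales.* Under either prior, $X_+$ has scale $\nu(G,\sigma L)^{1/2}$ and $X_-$ has scale $\nu(G,-\sigma L)^{1/2}$. We apply Lemma S1 with $U=T/\nu(G,L)^{1/2}$ and with $V$ containing $(G,L)$. At a total variation cost of $o(1)$, it replaces the standardized blocks by standard normal vectors independent of $V$. After this replacement, the blocks depend on $(\sigma,L)$ only through $\sigma L$.

### The term $s_1\log(p)/n$

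Take $s=s_1-1$, $c_*=0$ and $\ell\equiv1/2$. By (S.3) and Lemma S2, we can choose $f$ to satisfy (S.2) and
$$\mu\{f\omega(\eta)\Phi\}=0\qquad(\omega\in\{1,\Lambda,\dot\Lambda\},\ \Phi\in\{T,GT,Q\}).\tag{S.5}$$

*A signed density.* Let $d=\varepsilon^2/8$ and $\varphi=(e^{-\varepsilon T}-1+\varepsilon T)/\varepsilon^2$. Let $\pi_g=\mu\{f\Lambda(\eta)1_g\}=\Lambda(g)/6+O(\varepsilon)$. We seek $f_R$ such that
$$\mu\{f_R\,\Lambda(\eta)1_g\,(1,T,Q,\varphi)\}=\pi_g\,(-d,0,0,1/8)\qquad(g\in\mathcal G).\tag{S.6}$$
The limiting functions are $\Lambda(g)1_g(1,T,Q,T^2/2)$. They are linearly independent because $T^2-Q=1+L/2$ is not constant. Moreover,
$$\mu\{(L/2)(1,T,Q,T^2/2)\mid G\}=(0,0,0,1/8).$$
Lemma S2 with $f_0=L/2$ therefore provides $f_R$, and $|f_R|\le f$ for small $\varepsilon$.

Since $1-\Lambda(\eta)=\Lambda(\eta)e^{-G}(1-\varepsilon T+\varepsilon^2\varphi)$, equation (S.6) yields
$$\mu[f_R\{1-\Lambda(\eta)\}1_g]=0,\qquad\mu\{(f_R+df)\Lambda(\eta)1_g\}=0.\tag{S.7}$$

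*Outcome components.* For small $\tau>0$, the density of $F_\tau-F_{-\tau}$ with respect to $F_0$ is $2\tau\{y-\dot b(0)\}+O\{\tau^2(1+y^2)e^{|y|}\}$. By continuity there is $\tau\asymp d$ with ${\rm TV}(F_\tau,F_{-\tau})=d$. Write
$$F_{\pm\tau}=(1-d)H_0+dH_{\pm1},$$
where $H_{\pm1}=(F_{\pm\tau}-F_{\mp\tau})_+/d$ and $H_0$ is the normalized common part. These three probability laws have densities at most $C(1+y^2)e^{|y|}$ with respect to $F_0$. They are therefore uniformly sub-exponential.

*The law indexed by $(\sigma,u)$.*

1. Let $S$ be an independent fair sign.
2. Independently of $(S,G,L,T,\zeta,\zeta')$, make the unit a complier or an always-taker ($D(0)=D(1)=1$), each with probability $1/2$.
3. For a complier, let $R\in\{0,1\}$ be an independent Bernoulli$(d)$ variable. For an always-taker, let $R\in\{-1,1\}$ have conditional mean $f_R/f$.
4. Draw $Y(1)\sim H_{\sigma SR}$ and $Y(0)\sim F_0$.
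5. Given all the preceding variables, draw $Z\sim{\rm Bernoulli}\{\Lambda(\eta)\}$.

*Membership in $\mathcal P_*$.* We have $\eta=G+\varepsilon u^{\rm T}X_\sigma$. So Assumption 1 holds, and the propensity score is logistic with $s+1=s_1$ nonzero coefficients. For compliers, $Y(1)$ given $X$ has law $F_{\sigma\tau S}$. Thus $\delta_{0,1}=\sigma\tau$, and all other entries of $\theta_0$ are zero.

The matrix $\mathcal I$ has weight $\dot\Lambda(\eta)$. The treated and control parts of $M$ have weights $\ddot b(\sigma\tau S)\Lambda(\eta)/2$ and $\ddot b(0)\{1-\Lambda(\eta)\}/2$. Each satisfies (S.4), by (S.5) and the independence of $S$.

Differentiating $\kappa$ and averaging over $Z$ gives
$$N=\mathbb E\{1(\text{always-taker})\Lambda(\eta)\,rWX^{\rm T}\}.$$
For always-takers, the conditional mean of $r$ has the form $a_0(S)+a_1(S)R$. So the weight in $N$ is $\Lambda(\eta)\{a_0(S)+a_1(S)f_R/f\}/2$. It satisfies (S.4) by (S.5) and (S.6). All three matrices are decoupled. The remaining conditions follow from (b) and the tail bound on $H_0,H_{\pm1}$.

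*Indistinguishability.* Let $V=(S,G,L,\text{type},R,Z)$, whose law does not depend on $\sigma$ or $u$. Let $P_0$ be the law of $V$ obtained by replacing $f$, $f_R$ and $\eta$ by $1$, $L/2$ and $G$. For every value of $V$, the density of $(V,U)$ with respect to $P_0\otimes N(0,1)$ is within $C\varepsilon$ of one in $L^2\{N(0,1)\}$. Lemma S1 applies.

After the replacement in (c), an observation is generated from
$$(S,\ G,\ \sigma L,\ Z,\ D,\ \sigma DR)$$
by a mechanism that does not depend on $\sigma$. Since $S$ is independent, it remains to show that the law of $(G,L,Z,D,DR)$ is invariant under changing the signs of $L$ and $DR$ together.

Write $1_{g,l}=1\{G=g,L=l\}$. On this event, the possible cells have the following probabilities, where $j=\pm1$.

| $(Z,D,DR)$ | Probability |
|---|---|
| $(0,0,0)$ | $\frac12\mu[f\{1-\Lambda(\eta)\}1_{g,l}]$ |
| $(1,1,0)$ | $\frac{1-d}2\mu\{f\Lambda(\eta)1_{g,l}\}$ |
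| $(0,1,j)$ | $\frac14\mu[(f+jf_R)\{1-\Lambda(\eta)\}1_{g,l}]$ |
| $(1,1,j)$ | $\frac14\mu[\{(1+d)f+j(f_R+df)\}\Lambda(\eta)1_{g,l}]$ |

The terms without $j$ are even in $l$ by (S.2). The coefficients of $j$ are odd in $l$ by (S.7). This proves the invariance.

The two mixtures are thus within total variation $o(1)$, while $\tau\asymp\varepsilon^2\asymp s_1\log(p)/n$.

### The term $s_2\log(p)/n$ for logistic outcomes

Take $s=s_2-2$. The functions $\vartheta$ and $\dot\Lambda(G)\vartheta$ are linearly independent on $\mathcal G$. So there is a function $\ell_0$ with
$$\mu\{\vartheta\ell_0(G)\}=-1,\qquad\mu\{\dot\Lambda(G)\vartheta\ell_0(G)\}=\mu\{\dot\Lambda(G)\}.$$
Fix $c_*>0$ small enough that $\ell=c_*\ell_0$ satisfies $|\ell|\le1/2$. We claim that $f$ can satisfy both (S.2) and
$$\mu\{f\omega(\eta)\Phi\}=0\qquad(\omega\in\{1,\dot\Lambda\},\ \Phi\in\{T,GT,LT,Q\}).\tag{S.8}$$

The two constraints with $\Phi=LT$ become dependent on (S.2) as $\varepsilon\to0$, so we rescale them. Given (S.2), they are equivalent to orthogonality of $f$ to
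$$L(\chi-T)/\varepsilon\qquad\text{and}\qquad L\{\dot\Lambda(G)\chi-\dot\Lambda(\eta)T\}/\varepsilon .$$
Use (S.1) and $\dot\Lambda(\eta)=\dot\Lambda(G)(1+2\varepsilon\vartheta T)+O\{\varepsilon^2(1+T^2)\}$. Up to $O\{\varepsilon(1+|T|^3)\}$, the two functions equal
$$c_*+\vartheta LT^2\qquad\text{and}\qquad\dot\Lambda(G)(c_*-\vartheta LT^2).$$
Both have mean zero under $\mu$, because $\mu(LT^2|G)=\ell(G)$.

The full list of limiting functions is linearly independent. Indeed, take a vanishing linear combination in which these two functions have coefficients $a_1$ and $a_2$. The coefficient of $LT^2$ is $\vartheta\{a_1-a_2\dot\Lambda(G)\}$, which forces $a_1=a_2=0$. The other functions belong to (S.3). Lemma S2 now proves the claim.

Set $S=\sigma L$. Let everyone comply, and let $Z$ be an independent fair coin. Draw $Y(0)\sim{\rm Bernoulli}(1/2)$ and $Y(1)\sim{\rm Bernoulli}\{\Lambda(\eta)\}$. Since
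$$\eta=\sigma c_*\varepsilon^2S+G+\varepsilon u^{\rm T}X_\sigma,$$
the model holds with $\gamma_0=0$, $|\theta_0|_0=s_2$ and $\delta_{0,1}=\sigma c_*\varepsilon^2$.

Here $N=0$. The weights in $\mathcal I$ and $M$ are constant multiples of $1$ and $\dot\Lambda(\eta)$, so (S.8) gives (S.4). Together with (b), this places the laws in $\mathcal P_*$.

Apply Lemma S1 with $V=(G,L,Z,Y)$ and with $P_0$ obtained by replacing $f$ and $\eta$ by $1$ and $G$. Its conditions hold as before. By (S.2), the law of $(G,\sigma L,Z,Y)$ does not depend on $\sigma$. By (c), the mixtures are within total variation $o(1)$. Since $c_*\varepsilon^2\asymp s_2\log(p)/n$, the proof is complete. $\square$

## S.2 Proof of Theorem 2

Expectations below are over a new observation, with the outputs of earlier steps held fixed.

*Preliminary bounds.* For vectors $x$ of bounded Euclidean norm, Assumption 3 bounds every fixed moment of $x^{\rm T}X$, $x^{\rm T}W$, $e^{|x^{\rm T}X|}$, $e^{|x^{\rm T}W|}$ and $Y$. By Hölder's inequality, this gives all the moment conditions in Lemmas 1 and 2, a bound on $|z|_2$ in each use of (4.1), and a bound on $\mathbb E\Psi(O;\tilde\gamma)^4$.

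For $|\gamma|_2,|\theta|_2\le C_0$,
$$\mathbb E\{\dot\Lambda(X^{\rm T}\gamma)XX^{\rm T}\}\ \text{ and }\ \mathbb E\{1_{\mathcal C}\ddot b(W^{\rm T}\theta)WW^{\rm T}\}\ \text{ have eigenvalues in }[c_1,C_1].\tag{S.9}$$
The upper bounds follow from the moments. For the lower bounds, let $x$ be a unit vector. For a large constant $t$,
$$\mathbb E[1_{\mathcal C}(x^{\rm T}W)^21\{|W^{\rm T}\theta|\le t\}]\ge C_0^{-1}-C\,\mathbb P(|W^{\rm T}\theta|>t)^{1/2}\ge(2C_0)^{-1}.\tag{S.10}$$
On $[-t,t]$, the function $\ddot b$ is bounded below. The argument for $\dot\Lambda$ is the same.

For any variable $U$ with $\mathbb EU^2\le C$ and any $|\gamma|_2\le C_0$, the mean value theorem gives
$$|\mathbb E[\{\kappa(\gamma)-\kappa(\gamma_0)\}U]|\le C|\gamma-\gamma_0|_2.\tag{S.11}$$
Applied to linear and bilinear forms, this bounds the effect of estimating the weights in Euclidean and operator norm.

*Initial estimators.* By (S.9), Lemma 1 applies to Step 1 with $\Delta=0$. By (2.1), (S.9) and (S.11), it applies to Step 2 with $\Delta=C|\tilde\gamma-\gamma_0|_2$. In both cases $A(x)$ is the average of a matrix in (S.9) along the segment from $x_0$ to $x$. Put $\varepsilon_1=\sqrt{s_1}\lambda$ and $\varepsilon_2=\sqrt{s_1+s_2}\,\lambda$. Since the outputs are $O(s_1)$- and $O(s_2)$-sparse,
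$$|\tilde\gamma-\gamma_0|_2\le C\varepsilon_1,\quad\lambda|\tilde\gamma-\gamma_0|_1\le C\varepsilon_1^2,\qquad|\tilde\theta-\theta_0|_2\le C\varepsilon_2,\quad\lambda|\tilde\theta-\theta_0|_1\le C\varepsilon_2^2 .$$

As $\varepsilon_1\to0$, every mean matrix supplied to (4.1) has eigenvalues at least $c_1/2$. For Step 3B this uses $\mathbb E\{\kappa(\gamma_0)\Omega WW^{\rm T}\}=M$, which holds in the Poisson model because $\ddot b=\dot b$. We work on the event, of probability at least $1-C/p$, on which every application of the two lemmas succeeds.

*First-stage bias.* Let $\bar\Psi(\gamma)=\mathbb E\Psi(O;\gamma)$. Lemma 2 for Step 4 says that $|\nabla\bar\Psi(\tilde\gamma)|_\infty\le C\lambda$. The Hessian of $\bar\Psi$ has bounded operator norm on $|\gamma|_2\le C_0$. Expanding around $\tilde\gamma$ and using (2.1),
$$\bar\Psi(\tilde\gamma)=\bar\Psi(\gamma_0)+O(\varepsilon_1^2)=\mathbb E(1_{\mathcal C}\psi)+O(\varepsilon_1^2).\tag{S.12}$$

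*Second-stage bias in (A).* Let $\tilde M=\mathbb E\{\kappa(\tilde\gamma)\ddot b(W^{\rm T}\tilde\theta)WW^{\rm T}\}$. Expanding $\dot b$ around $W^{\rm T}\tilde\theta$ and applying (S.11),
$$t_0+\mathbb E(1_{\mathcal C}\psi)-w^{\rm T}\theta_0=(\tilde M\bar u-w)^{\rm T}(\theta_0-\tilde\theta)+O(\varepsilon_2^2).$$
By Lemma 2, $|\tilde M\bar u-w|_\infty\le C\lambda$. The right side is therefore $O(\varepsilon_2^2)$.

*Second-stage bias in (B).* Let $u_0=Bw$, which is $k$-sparse, and let $z_0=\mathbb E(1_{\mathcal C}Y^*W)$. We first show that
$$u_0^{\rm T}z_0=w^{\rm T}(\theta_0-\tilde\theta)+o(n^{-1/2}).\tag{S.13}$$
In the linear model $z_0=M(\theta_0-\tilde\theta)$, so there is no remainder.

In the Poisson model, put $x=W^{\rm T}(\theta_0-\tilde\theta)$. Factorial moments give $\mathbb E(K_j|X,D,\mathcal C)=(e^x-1)^j$. The coefficients defining $Y^*$ are those of the Taylor series of $(1+y)\log(1+y)$. Therefore
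$$|\mathbb E(Y^*|X,D,\mathcal C)-\tilde\mu e^xx|\le C\tilde\mu|x|^{J+1}e^{J|x|}.$$
This follows from Taylor's theorem for $|x|\le1/2$, and by bounding the terms separately otherwise. Since $\tilde\mu e^x=\ddot b(W^{\rm T}\theta_0)$, the remainder in (S.13) is $O(\varepsilon_2^{J+1})=O(n^{-a(J+1)/2})=o(n^{-1/2})$.

Using $w=Mu_0$, we have the identity
$$t_0+\mathbb E(1_{\mathcal C}\psi)=w^{\rm T}\tilde\theta+u_0^{\rm T}z_0+(\tilde u-u_0)^{\rm T}(z_0-M\bar h).$$
By Lemma 1 with $\Delta=C\varepsilon_1$, the vector $\tilde u-u_0$ has norm at most $C\sqrt{s_1+k}\,\lambda$, and it is $O(k)$-sparse. By Lemma 2 and (S.11), $z_0-M\bar h$ is the sum of a vector of maximum norm $O(\lambda)$ and a vector of Euclidean norm $O(\varepsilon_1)$. The last inner product is therefore $O\{(s_1+k)\lambda^2\}$.

*Risk.* Combining these bounds with (S.12), the conditional bias of $\hat t$ is $O(\bar s\lambda^2)+o(n^{-1/2})$ in both settings. Its conditional variance is $O(1/n)$. On the exceptional event, all outputs still lie in balls of constant radius, so the conditional risk is bounded. Since $p\ge n$, the risk bound follows.

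*Normality.* Given $(X,Z,\mathcal C)$, we have $D=Z$ and $\kappa=1$, and the second term of $\Psi$ is fixed. Hence
$${\rm Var}\{\Psi(O;\tilde\gamma)\}\ge\mathbb E\{1_{\mathcal C}{\rm Var}(\psi|X,D,\mathcal C)\}.$$
We show that the right side is at least $c$.

In (A), $w^{\rm T}\tilde M\bar u\ge1-C|w|_1\lambda\to1$. So $|\bar u|_2\ge c$, and (S.9) applies.

In (B), $|\tilde u|_2\ge|u_0|_2-o(1)\ge c$, which settles the linear model. In the Poisson model, $Y^*-YW^{\rm T}\bar h$ is a polynomial in $Y$ of degree $J\ge3$ with leading coefficient $\pm\tilde\mu^{1-J}/\{J(J-1)\}$. By orthogonality of the Charlier polynomials, a monic polynomial of degree $J$ in a Poisson$(\mu_0)$ variable has variance at least $J!\mu_0^J$. Thus ${\rm Var}(\psi|X,D,\mathcal C)\ge c(\tilde u^{\rm T}W)^2$ when $|W^{\rm T}\theta_0|$ and $|W^{\rm T}\tilde\theta|$ are at most a constant. The argument of (S.10), with both indices truncated, gives the bound.

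Conditionally on the earlier folds, the summands in Step 5 are independent and identically distributed, with variance bounded below and fourth moment bounded above. The Berry–Esseen theorem and Chebyshev's inequality for $\hat V$ apply uniformly. The bias is $o(n^{-1/2})$, so the conclusion follows. $\square$

## S.3 Proof of Theorem 3

For the upper bound, use Theorem 2(B) in the linear and Poisson models when $k\le s_2$, and Theorem 2(A) otherwise.

Since $\mathcal P_*(s_1,s_2)\subset\mathcal P(s_1,s_2,k)$, Theorem 1 leaves only the lower bound $c\min(s_2,k)\log(p)/n$. We use a hidden correlation, in the manner of Cai and Guo (2017).

Take $s=\min\{s_2-1,\lfloor(k-3)/2\rfloor\}\asymp\min(s_2,k)$. Let everyone comply. Let $Z$ be a fair coin, $X_1=S$ a fair sign, and $T$ a standard normal variable conditioned on $|T|\le1/\varepsilon$, all independent. Put $U=T-\sigma\varepsilon S$. Let a block of $m$ covariates be
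$$X_+=Uu+(I-uu^{\rm T})\zeta,$$
and let the remaining covariates be independent standard normals. Draw $Y(0)\sim F_0$ and $Y(1)\sim F_{\varepsilon T}$.

Because $\varepsilon T=\sigma\varepsilon^2S+\varepsilon u^{\rm T}X_+$, the model holds with $|\theta_0|_0=s+1$ and $\delta_{0,1}=\sigma\varepsilon^2$. The index is bounded by one, $X$ is sub-Gaussian, and the second moment matrix of $(1,X)$ tends to the identity. So Assumption 3 holds.

Here $N=0$. Covariates other than $S$ and those in the support of $u$ are centred and independent of all other variables. Hence each row of $\Xi$ and $B$ has at most $2s+3\le k$ nonzero entries.

Let $V=(S,Z,Y)$. Under $P_0$, let $S$ and $Z$ be fair and $Y\sim F_0$, all independent. With $T=U+\sigma\varepsilon S$, the density of $(V,U)$ with respect to $P_0\otimes N(0,1)$ is
$$\frac{1\{|T|\le1/\varepsilon\}}{\mathbb P\{|N(0,1)|\le1/\varepsilon\}}\ e^{-\sigma\varepsilon SU-\varepsilon^2/2}\ \exp[Z\{Y\varepsilon T-b(\varepsilon T)+b(0)\}].$$
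On $|\varepsilon T|\le1$, the last factor differs from one by at most $C\varepsilon|T|(1+|Y|)e^{|Y|}$. The density is therefore within $C\varepsilon$ of one in $L^2$. By Jensen's inequality and $\mathbb ET=0$, the marginal density of $V$ is at least $\exp\{b(0)-\max_{|\eta|\le1}b(\eta)\}$.

Thus Lemma S1 applies. The law of $V$ does not depend on $\sigma$, so the two mixtures are within total variation $o(1)$. Le Cam's bound with $\tau=\varepsilon^2$ completes the proof. $\square$

## S.4 Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* The batches have total size at most $n_0$. By (2.2), each is much larger than $\log p$. Condition on the previous batches. By Chebyshev's inequality, each coordinate of each group mean in round $t$ is within $C\lambda(t_*+1-t)$ of its expectation with probability at least $3/4$. By Hoeffding's inequality, the median is as well, with probability at least $1-p^{-5}$. A union bound gives this for all coordinates and rounds with probability at least $1-1/p$.

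Let $y=x^{t-1}-\hat g_t(x^{t-1})/C_1$. Let $\mathcal S$ be the union of the support of $x_0$ and the indices retained by $\mathcal H$, and let $y_{\mathcal S}$ be $y$ with its other entries set to zero. Then
$$|y_{\mathcal S}-x_0|_2\le(1-c_1/C_1)|x^{t-1}-x_0|_2+C\{\Delta+\sqrt s\,\lambda(t_*+1-t)\}.$$

If $\mathcal H$ discards anything, then $y_{\mathcal S}-\mathcal Hy$ has at most $s$ nonzero entries. Each is no larger in modulus than any of the retained entries outside the support of $x_0$, of which there are at least $s'-s$. Consequently,
$$|y_{\mathcal S}-\mathcal Hy|_2\le\{s/(s'-s)\}^{1/2}|y_{\mathcal S}-x_0|_2\le(c_1/C_1)|y_{\mathcal S}-x_0|_2 .$$

The projection preserves sparsity and does not increase the distance to $x_0$. Hence
$$|x^t-x_0|_2\le(1-c_1^2/C_1^2)|x^{t-1}-x_0|_2+C\{\Delta+\sqrt s\,\lambda(t_*+1-t)\}.$$
Iterating gives $|x^{t_*}-x_0|_2\le R_0/n+C(\Delta+\sqrt s\,\lambda)$, and the first term is absorbed into the second. $\square$

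*Proof of Lemma 2.* Given the past, $e_t$ has mean $\bar e_t=Ax_t-z$. The choice of $x_t$ ensures
$$q_t^{\rm T}\bar e_t\le(-c_2R_0+|z|_2)|q_t|_2\le0 .$$
All weights are positive. Their total $\Sigma_t=\sum_j(\Gamma^+_{t,j}+\Gamma^-_{t,j})$ satisfies
$$\mathbb E(\Sigma_t|\text{past})\le(1+C\lambda^2)\Sigma_{t-1}+\lambda q_t^{\rm T}\bar e_t\le e^{C\lambda^2}\Sigma_{t-1}.$$
By Markov's inequality, with probability at least $1-1/p$, every final weight is at most $6p^2e^{Cn_0\lambda^2}$.

Next, $(1+y+y^2/2)^{-1}\le1-y+y^2/2$ for all real $y$. It follows that, for each $j$ and each sign,
$$(\Gamma^\pm_{t,j})^{-1}\exp\Big(\pm\lambda\sum_{i\le t}\bar e_{i,j}-Ct\lambda^2\Big)$$
is a nonnegative supermartingale starting from one. With probability at least $1-1/p$, all of these are at most $6p^2$ at time $n_0$.

On the intersection of the two events,
$$n_0\lambda\,|A\bar x-z|_\infty=\lambda\Big|\sum_{t\le n_0}\bar e_t\Big|_\infty\le2\log(6p^2)+2Cn_0\lambda^2 .$$
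Since $n_0\lambda^2\asymp\log p$, the lemma follows. $\square$
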